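# The Limits of Parallel Composition for Range Queries and Binary Predicate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel composition lets a data custodian calibrate noise to the *maximum overlap* $\gamma$ of a workload, the largest number of queries covering a common point of the domain. Under $\mu$-Gaussian differential privacy, this gives every answer variance $\gamma/\mu^2$ (Smith et al., PoPETs 2022). For two classes of queries, we determine how far any mechanism can improve on this in the worst case. Workloads are fixed in advance, data sets have unbounded size, $\mu\le1$, and error is the mean squared error of the worst query. For $t$ range queries on a fixed number $m$ of attributes, the worst-case optimal error is
$$\Theta_m\Big(\mu^{-2}\min\Big\{\gamma,\ \big(\log t\cdot\log(2+\gamma/\log^m t)\big)^m\Big\}\Big).$$
Parallel composition is therefore worst-case optimal up to a constant exactly when $\gamma=O(\log^m t)$. For predicate queries on $m$ binary attributes, we find the worst-case optimal error for every $\gamma$ up to a factor polynomial in $m$. We also show that parallel composition stops being worst-case optimal at $\gamma=(5/4)^m2^{\pm O(\sqrt m)}$.

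## 1 Introduction

The sequential and parallel [1] composition theorems give two ways to price a workload of $t$ counting queries. In the first, every query is charged to the privacy budget. In the second, disjoint queries share one charge. Smith, Asghar, Gioiosa, Mrabet, Gaspers and Tyler [2] combine the two, and show that it suffices to pay for the maximum overlap $\gamma$. For example, under $\mu$-Gaussian differential privacy ($\mu$-GDP), independent noise of variance $t/\mu^2$ can be replaced by independent noise of variance $\gamma/\mu^2$.

Suppose that a custodian has computed $\gamma$ and wants to know whether more can be saved. Smith et al. raise this issue in three forms. They ask whether the amount by which queries overlap can tighten the analysis. They note that the relation between parallel composition and workload-aware mechanisms had not been studied. They also single out range queries for future work. We bound every such improvement at once, by asking for the least error that any private mechanism can guarantee on workloads of overlap $\gamma$.

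For range queries on a fixed number $m$ of attributes, earlier results leave a wide gap. Omit the factor $\mu^{-2}$. The known upper bound has order $\min\{\gamma,\log^{2m}t\}$. Products of binary trees give a lower bound of order $\min\{\gamma,\log^m t\}$ [3, 4], and anchored boxes in a grid give one of order $\log^{2m}\gamma$ [5]. For predicate queries on $m$ binary attributes, the standard upper bound is $\min\{\gamma,(4/3)^m\}$.

Our contributions concern non-adaptive workloads, data sets of unbounded size, the mean squared error of the worst query, and $\mu\le 1$.

- For fixed $m$, we construct range workloads on which every $\mu$-GDP mechanism has error $\Omega(\mu^{-2}\min\{\gamma,(\log t\cdot\log(2+\gamma/\log^m t))^m\})$ (Section 3).
- We prove that no range workload is harder, for all $t$ and $\gamma$ (Section 4). Thus, once $\gamma/\log^m t\to\infty$, correlated noise beats parallel composition by an unbounded factor on *every* range workload. The main step uses the fact that any distribution on the domain is close to a product distribution at most scales.
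- For predicate queries on binary attributes, we show that the corresponding threshold is $(5/4)^m$, and we determine the exponential growth rate of the error above it (Section 5).

Well below either threshold, there are workloads on which no mechanism reduces the error by more than a factor $(1+o(1))(e^{\mu^2}-1)/\mu^2$, whatever it knows about how the queries intersect. This factor is close to $1$ for small $\mu$.

## 2 Gaussian Differential Privacy and Factorization

### 2.1 Preliminaries

The domain is $\mathbb D=A_1\times\dots\times A_m$, where each attribute $A_j$ is a finite ordered set. We call its elements *points*. A data set is a histogram $D\in\mathbb N^{\mathbb D}$. Two data sets are neighbors if one is obtained from the other by adding a record.

We identify a counting query with the set $q\subseteq\mathbb D$ that it covers, so $q(D)=\sum_{x\in q}D_x$. A *predicate query* is a product of subsets of the attributes. A *range query*, or *box*, is a product of intervals, called its *sides*. A workload $Q$ is a finite list of queries, and its maximum overlap is
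$$\gamma(Q)=\max_{x\in\mathbb D}|\{q\in Q:x\in q\}|.$$
The workload matrix has entries $W(q,x)=\mathbf 1[x\in q]$. Logarithms and entropies are in base 2, $[b]=\{1,\dots,b\}$, and $\|\cdot\|_{\rm tr}$ is the sum of singular values.

### 2.2 Gaussian Differential Privacy: Background

A mechanism is $\mu$-GDP if its outputs on neighbors are at least as hard to tell apart as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Equivalently, each such pair of output distributions is a post-processing of these two Gaussians [6]. Define
$$\mathrm{err}_\mu(Q)=\inf_M\ \sup_D\ \max_{q\in Q}\ \mathbb E\big(M(D)_q-q(D)\big)^2,$$
where $M$ ranges over all $\mu$-GDP mechanisms, including biased ones. Optimal parallel composition [2] gives $\mathrm{err}_\mu(Q)\le\gamma(Q)/\mu^2$.

### 2.3 Factorization Mechanisms: Background

**Definition 1.** A *factorization* of a matrix $W$ consists of vectors with $W(q,x)=\langle u_q,v_x\rangle$ and $\|u_q\|\le1$. For a distribution $p$ on points, let
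$$F(W)=\inf\max_x\|v_x\|^2,\qquad F_p(W)=\inf\sum_xp(x)\|v_x\|^2,$$
with infima over factorizations. We write $F(Q)$ and $F_p(Q)$ when $W$ is the matrix of $Q$.

The quantity $\sqrt F$ is the factorization norm, usually written $\gamma_2$. We reserve $\gamma$ for overlap. Deleting or duplicating rows or columns does not increase $F$. Results of the following kind are well known [7, 8].

**Proposition 1.** *For every workload $Q$,*
$$\frac{F(Q)}{e^{\mu^2}-1}\le\mathrm{err}_\mu(Q)\le\frac{F(Q)}{\mu^2}.$$

*Proof.* See Appendix A. ∎

For $\mu\le1$ the two sides differ by a factor less than $1.72$, so we work with $F$ from now on.

**Lemma 1.** *Let $p,\pi$ be distributions on points, and let $G$ be either $F$ or $F_p$.*

(a) *$F(W)\le\max_x\sum_q|W(q,x)|^2$ and $F_p(W)\le\sum_{q,x}p(x)|W(q,x)|^2$. If all columns outside $S$ vanish, then $F_p(W)\le p(S)F(W)$.*

(b) *$G(W_1+\dots+W_n)\le n\sum_iG(W_i)$.*

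(c) *If $Q$ is split into groups $Q_i$, then $G(Q)\le\sum_iG(Q_i)$. If the groups cover disjoint sets of points, then $F(Q)\le\max_iF(Q_i)$.*

(d) *If each query is a disjoint union of at most $R$ members of a family with maximum overlap at most $R'$, then $F(Q)\le RR'$.*

(e) *$F(W)\ge\|\mathrm{diag}(r)^{1/2}\,W\,\mathrm{diag}(p)^{1/2}\|_{\rm tr}^2$ for every distribution $r$ on queries.*

(f) *$F(W)=\sup_pF_p(W)$.*

(g) *$F_p(W)\le2F_\pi(W)+2\tau F(W)$, where $\tau$ is the total variation distance between $p$ and $\pi$.*

*Proof.* See Appendix A. ∎

## 3 Range Queries and Maximum Overlap

In Sections 3 and 4, implicit constants depend only on $m$. Let $\mathcal R_m(t,\gamma)$ be the supremum of $F(Q)$ over workloads of at most $t$ boxes with $\gamma(Q)\le\gamma$, on any domain with $m$ attributes.

**Theorem 1 (Range queries).** *Fix $m\ge1$. For integers $t\ge2$ and $1\le\gamma\le t$, put $L=\log t$ and $g=\gamma/L^m$. Then*
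$$\mathcal R_m(t,\gamma)=\Theta\Big(\min\big\{\gamma,\ (L\log(2+g))^m\big\}\Big).$$
*Moreover, $\mathcal R_m(t,\gamma)/\gamma$ tends to $1$ as $g\to0$, and to $0$ as $g\to\infty$.*

**Example 1.** If $\gamma=\lceil2^{\sqrt L}\rceil$, the earlier bounds are $\Omega(L^m)$ and $O(L^{2m})$. The true order is $L^{3m/2}$. If $\gamma=\lceil L^{2m}\rceil$, both parallel composition and the dyadic tree give $L^{2m}$. The true order is $(L\log L)^m$.

This section proves the lower bound and the first limit. The second limit follows from the upper bound in Section 4.

### 3.1 Hierarchies

Fix integers $b\ge2$ and $h\ge1$. Let each attribute be $\{0,\dots,b^h-1\}$, written with $h$ digits in base $b$. A *node* of depth $n$ is the interval of values with $n$ given leading digits. If $n<h$, it has $b$ children.

A *level* is a vector $i\in\{0,\dots,h-1\}^m$. A *cell* of level $i$ is a product of nodes of depths $i_1,\dots,i_m$. Its *subcells* are the products of the children of these nodes, and we index them by $[b]^m$. The cells of each level partition the domain.

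### 3.2 Hard Workloads

We place a copy of one small workload in many cells. Copies at different levels overlap, but each has a component orthogonal to the corresponding components of all the others.

**Lemma 2.** *Let $B$ be a $k\times b$ matrix whose rows are indicators of intervals and whose column sums are at most $c$. Let $\Pi$ be the orthogonal projection of $\mathbb R^b$ onto the vectors with sum zero. Given a nonempty set $\mathcal I$ of levels, form $Q$ by placing the queries $B^{\otimes m}$ on the subcells of every cell whose level is in $\mathcal I$. Then*
$$|Q|\le\Big(k\,\frac{b^h-1}{b-1}\Big)^m,\qquad\gamma(Q)\le|\mathcal I|c^m,\qquad F(Q)\ge|\mathcal I|\Big(\frac{\|B\Pi\|_{\rm tr}^2}{kb}\Big)^m.$$

*Proof.* The first two bounds follow by counting. Let $p$ be uniform, and give each query placed in a cell $C$ the weight $r_C=p(C)/(|\mathcal I|k^m)$. These weights sum to one. Let $A$ be the weighted matrix in Lemma 1(e), and let $A_C$ be its block of rows placed in $C$.

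For a node $v$ of depth less than $h$, let $V_v$ be the space of functions that vanish outside $v$, are constant on its children, and sum to zero. Two distinct nodes are disjoint, or one lies inside a child of the other. Hence the spaces $V_v$ are mutually orthogonal. So are the spaces $V_C=V_{v_1}\otimes\dots\otimes V_{v_m}$ for cells $C=v_1\times\dots\times v_m$.

Let $P_C$ be the projection onto $V_C$. Keeping only the diagonal blocks of a matrix does not increase its trace norm, so $\|A\|_{\rm tr}\ge\sum_C\|A_CP_C\|_{\rm tr}$. In the orthonormal basis of normalized subcell indicators, $A_CP_C$ is $\sqrt{r_Cp(C)/b^m}\,(B\Pi)^{\otimes m}$. Therefore
$$\|A_CP_C\|_{\rm tr}=p(C)\,|\mathcal I|^{-1/2}\Big(\frac{\|B\Pi\|_{\rm tr}}{\sqrt{kb}}\Big)^m.$$
The masses $p(C)$ sum to $|\mathcal I|$, and Lemma 1(e) finishes the proof. ∎

**Prefixes.** Let the rows of $B$ be the prefixes $[a]$ for $1\le a<b$. Then $B\Pi B^{\mathsf T}$ has entries $\min\{a,a'\}-aa'/b$. Its inverse is the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it, whose eigenvalues are $4\sin^2(\pi n/(2b))$ for $1\le n<b$. Thus
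$$\|B\Pi\|_{\rm tr}\ge\sum_{n<b}\frac b{\pi n}\ge\frac{b\ln b}\pi.$$
Using all levels, we get a workload with
$$|Q|\le b^{hm},\qquad\gamma(Q)\le(h(b-1))^m,\qquad F(Q)\ge(h\ln^2b/\pi^2)^m.\tag{1}$$

*Proof of the lower bound in Theorem 1.* If $t<2^m$, a single query suffices. Otherwise put $L'=L/m\ge1$ and $y=\gamma^{1/m}\le2^{L'}$.

If $y<2L'$, take $b=2$ and $h=\lfloor\min\{y,L'\}\rfloor\ge y/4$. Then (1) gives $F(Q)=\Omega(\gamma)$.

If $y\ge2L'$, take $b=\lfloor y/L'\rfloor$ and $h=\lfloor L'/\log b\rfloor\ge1$. Then (1) gives $F(Q)=\Omega((L\log b)^m)$. Since $g\le(b+1)^m$, we have $\log b=\Omega(\log(2+g))$.

In both cases $|Q|\le t$ and $\gamma(Q)\le\gamma$.

For the limit $g\to0$, take $h=\lceil y\rceil$ and $b=\lfloor2^{L'/(h+1)}\rfloor$, so that $b\to\infty$. Apply Lemma 2 to the identity matrix and any $\gamma$ levels. The workload has at most $b^{(h+1)m}\le t$ queries, overlap $\gamma$, and $F(Q)\ge\gamma(1-1/b)^{2m}$. Lemma 1(a) gives $\mathcal R_m(t,\gamma)\le\gamma$. ∎

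## 4 A Matching Upper Bound for Range Queries

We first prove a coarse bound, which is tight except when $\gamma$ is near $L^m$. We then prove a finer bound for product distributions and reduce the general case to it.

### 4.1 A Coarse Bound

**Reducing the domain.** The endpoints of $k$ boxes cut each attribute into at most $2k+1$ intervals. Merging the values within each interval changes neither $F$ nor the overlap. The same is true of padding an attribute with uncovered values. After this reduction, each box is a disjoint union of $O(\log^mk)$ dyadic boxes, and each point lies in $O(\log^mk)$ dyadic boxes. By Lemma 1(d), for $k\ge2$, a workload of at most $k$ boxes satisfies
$$F(Q)=O(\log^{2m}k).\tag{2}$$

**Assigning boxes to cells.** In a hierarchy, assign each side to the deepest node of depth less than $h$ that contains it. This assigns each box to a cell. Either the side meets two children of its node, or those children are single values. In both cases:

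(i) the side contains the first value of some child;

(ii) the side consists of a proper suffix of a child, a run of whole children, and a proper prefix of a child, any of which may be empty.

**Lemma 3.** *Let $2\le\gamma\le k$ be integers, and let $Q$ have at most $k$ boxes and overlap at most $\gamma$. Suppose that on each of $m-a$ attributes, all the sides share a value. Then*
$$F(Q)=O\big((\log k)^a(\log\gamma)^{2m-a}\big).$$

*Proof.* Reduce the domain. On the other $a$ attributes, use a hierarchy with $b=\gamma$ and $h=O(\log k/\log\gamma)$. By (i), each box assigned to a given cell contains one of $b^a$ fixed points. So the cell receives at most $\gamma^{m+1}$ boxes, and by (2) these have $F=O(\log^{2m}\gamma)$. There are $h^a$ levels, and the cells of one level are disjoint. Apply Lemma 1(c). ∎

### 4.2 Product Distributions

**Lemma 4.** *Let $\pi$ be a product distribution with full support, and let $S\subseteq\mathbb D$. The union of all boxes $q$ with $\pi(q\cap S)>\pi(q)/2$ has mass at most $(4m)^m\pi(S)$.*

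*Proof.* This is a standard strong maximal function estimate [9]. See Appendix A. ∎

**Lemma 5.** *Let $\pi$ be a product distribution with full support, and let $k,g\ge2$. Let $Q$ have at most $k$ boxes, let $P>0$ satisfy $P\ge F(Q)$, and let $d(x)$ be the number of boxes containing $x$. Then*
$$F_\pi(Q)=O\Big((\log(gk)\log g)^m+\mathbb E_\pi\min\{d/g,P\}\Big).$$

*Proof.* Put $E=\mathbb E_\pi\min\{d/g,P\}$ and $S=\{x:d(x)>gP\}$, so that $\pi(S)\le E/P$. Call a box $q$ *heavy* if $\pi(q\cap S)>\pi(q)/2$, and *light* otherwise. By Lemmas 4 and 1(a), the heavy boxes have $F_\pi=O(E)$. The light boxes satisfy
$$\sum_{q\text{ light}}\pi(q)\le2\,\mathbb E_\pi[d\,\mathbf 1_{\mathbb D\setminus S}]\le2gE.\tag{3}$$

We approximate the light boxes from inside. Lay out the values of each attribute as consecutive segments of $[0,1)$, with lengths equal to their marginal masses. With a dyadic subinterval of $[0,1)$, associate the values whose segment midpoints lie in it. Let $\mathcal F$ consist of the products of such sets, using only dyadic lengths at least $1/(2gk)$. The overlap of $\mathcal F$ is $O(\log^m(gk))$.

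Let $q$ be light with $\pi(q)\ge1/k$. Each side $I$ occupies a real interval of some length $\alpha\ge1/k$. Choose a power of two $\delta\in(\alpha/(2g),\alpha/g]$, and round both ends of the real interval inward to multiples of $\delta$. The result is a disjoint union of $O(\log g)$ dyadic intervals of length at least $\delta$. Let $I'\subseteq I$ be the values whose midpoints lie in it.

A value of $I\setminus I'$ has its midpoint within $\delta$ of an end of the real interval, so its whole segment lies within $2\delta$ of that end. Hence $I\setminus I'$ has mass at most $4\alpha/g$. The product $q'$ of the sets $I'$ is thus a disjoint union of $O(\log^mg)$ members of $\mathcal F$, and
$$\pi(q\setminus q')\le4m\,\pi(q)/g.$$
For light $q$ with $\pi(q)<1/k$, put $q'=\emptyset$.

By Lemma 1(d), the sets $q'$ have $F=O((\log(gk)\log g)^m)$. By Lemma 1(a) and (3), the sets $q\setminus q'$ have $F_\pi\le1+8mE$. Combine these bounds using Lemma 1(b) and (c). ∎

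### 4.3 Most Cells Are Nearly Product

Let $p$ be a distribution with full support on a hierarchy with $b=2^s$. For a cell $C$, let $p_C$ be the distribution on $[b]^m$ of the subcell containing $X\sim p$, given $X\in C$. Let $\pi_C$ be the product of the marginals of $p_C$. Let $\tau_C$ be the total variation distance between $p_C$ and $\pi_C$.

**Lemma 6.** *Summing over the cells of all levels,* $\sum_Cp(C)\tau_C\le m\,h^m\sqrt{s/h}$.

*Proof.* For $i\in\{0,\dots,h\}^m$, let $X[i]$ list the first $i_j$ digits of $X_j$ for every $j$. Let $Z_{j,n}$ be digit $n+1$ of $X_j$. Let $e^{(j)}$ be the vector with ones in positions $j+1,\dots,m$ and zeros elsewhere. For each level $i$, the chain rule gives
$$\sum_{C\text{ of level }i}p(C)\,\mathrm{KL}(p_C\|\pi_C)=\sum_{j<m}\Big(H(Z_{j,i_j}\mid X[i])-H(Z_{j,i_j}\mid X[i+e^{(j)}])\Big).$$

Fix $j<m$, and partition the levels into maximal progressions with step $e^{(j)}$. Each progression starts at a level with a zero coordinate, so there are at most $mh^{m-1}$ of them. Along a progression, $i_j$ is constant, and the $j$th terms telescope to at most $H(Z_{j,i_j})\le s$. Hence
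$$\sum_Cp(C)\,\mathrm{KL}(p_C\|\pi_C)\le m^2sh^{m-1}.$$
Pinsker's inequality gives $\tau_C^2\le\mathrm{KL}(p_C\|\pi_C)$. Since $\sum_Cp(C)=h^m$, the claim follows by Cauchy–Schwarz. ∎

### 4.4 Combining the Bounds

*Proof of the upper bound in Theorem 1.* We always have $F(Q)\le\gamma$, so it remains to show that $F(Q)=O((L\log(2+g))^m)$. This is immediate if $g\le2$, or if $t$ is bounded in terms of $m$. If $g\ge L$, then $\log\gamma\le(m+1)\log g$, and Lemma 3 with $a=m$ and $k=t$ suffices.

Assume therefore that $2\le g\le L$ and that $t$ is large. Set
$$\ell=\log\gamma=O(\log L),\qquad s=\lceil\ell^{m+1}\rceil,\qquad b=2^s,\qquad h=\lceil\log(2t+1)/s\rceil.$$
Then $hs=\Theta(L)$ and $\log g\le s$. Reduce the domain and embed it in this hierarchy. Let $Q_C$ be the boxes assigned to the cell $C$. By (i), $|Q_C|\le k:=b^m\gamma$, and $\log k=O(s)$.

By Lemma 1(f), it suffices to bound $F_p(Q)$ for every $p$. We may assume that $p$ has full support, because averaging $p$ with the uniform distribution reduces $F_p$ by at most half.

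**Boundary pieces.** The *core* of $q\in Q_C$ is the product of the runs of whole children in (ii). Split the rest of $q$ into at most $2m$ boxes. The split records the first attribute $j$ on which a point lies outside the run, and whether it lies in the suffix or the prefix.

Fix $C$, $j$, and one of the two ends. Pieces in different children of attribute $j$ are disjoint. Pieces in the same child all contain its last value on that attribute, or all contain its first. They are subsets of distinct queries, so their overlap is at most $\gamma$. By Lemma 3 with $a=m-1$ and Lemma 1(c), these pieces have
$$F=O(s^{m-1}\ell^{m+1})=O(s^m).\tag{4}$$

**Cores.** Regard the nonempty cores of $Q_C$ as boxes in $[b]^m$, and let $d_C$ count the cores containing a given subcell. By Lemma 3 with $a=m$, they have $F\le P$ for some $P=O((s\ell)^m)$ independent of $C$. Also,
$$\mathbb E_{\pi_C}\min\{d_C/g,P\}\le\mathbb E_{p_C}[d_C]/g+P\tau_C.$$
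Apply Lemma 5 to $\pi_C$, and then Lemma 1(g). This shows that the cores have
$$F_{p_C}=O\big((s\log g)^m+\mathbb E_{p_C}[d_C]/g+P\tau_C\big).\tag{5}$$

**Summing over cells.** All queries of $Q_C$ lie in $C$. By (4) and Lemma 1(a) and (b), $F_p(Q_C)$ is at most a constant times $p(C)$ times the right side of (5). We have $\sum_Cp(C)=h^m$ and
$$\sum_Cp(C)\,\mathbb E_{p_C}[d_C]\le\sum_{q\in Q}p(q)\le\gamma.$$
Lemmas 1(c) and 6 now give
$$F_p(Q)=O\Big((hs\log g)^m+\gamma/g+(hs)^m\ell^m\sqrt{s/h}\Big).$$
The first term is $O((L\log g)^m)$, and the second equals $L^m$. The third is $O(L^m)$, because $\ell^m\sqrt{s/h}\le\ell^ms/\sqrt L=O(1)$. ∎

For fixed $m$, the reduced matrix has at most $(2t+1)^m$ columns. A near-optimal factorization can therefore be found in time polynomial in $t$ by semidefinite programming [7].

## 5 Predicate Queries on Binary Attributes

We now let the number of attributes grow. In this section, implicit constants are absolute. A nonempty predicate query on $\{0,1\}^m$ fixes some attributes and leaves the others free. Let $\mathcal B_m(\gamma)$ be the largest value of $F(Q)$ over workloads of such queries with $\gamma(Q)\le\gamma$, with no limit on $|Q|$.

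For $0<\theta\le1$, let $\rho_\theta=(2^{1+\theta}-1)^{-1/\theta}$. This function extends smoothly to $\rho_0=1/4$, and $\rho_1=1/3$. Define
$$\Psi_m(\gamma)=\min_{0\le\theta\le1}\gamma^{1-\theta}(1+\rho_\theta)^{\theta m}.$$

**Theorem 2 (Binary predicate queries).** *For all integers $m,\gamma\ge1$,*
$$(m+1)^{-O(1)}\,\Psi_m(\gamma)\le\mathcal B_m(\gamma)\le\Psi_m(\gamma).$$

*Proof of the upper bound.* We use an analytic family of matrices, as in Stein's interpolation method [10]. Define $F$ for complex matrices using the bilinear pairing of complex vectors. Then $\sqrt F$ is still a norm, and Lemma 1(a) still holds. The value on real matrices is unchanged, since we can replace $u$ and $v$ by $(\Re u,-\Im u)$ and $(\Re v,\Im v)$.

Fix $\theta$ and write $\rho=\rho_\theta$, so that $1+\rho^{-\theta}=2^{1+\theta}$. For $0\le\Re\zeta\le1$, put
$$c=2^{(\zeta-\theta)/2},\qquad z=\rho^{(\zeta-\theta)/2}.$$
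If $q$ requires $x_i=a_i$ for $i\in S$, let
$$W_\zeta(q,x)=\prod_{i\in S}\frac c2\big(1+(-1)^{a_i+x_i}z\big).$$
This family is analytic and bounded on the strip, and $W_\theta$ is the workload matrix.

On the line $\Re\zeta=0$, the numbers $|c(1+z)/2|^2$ and $\eta=|c(1-z)/2|^2$ sum to $2^{-\theta}(1+\rho^{-\theta})/2=1$. Obtain $Y$ from $x$ by flipping each bit independently with probability $\eta$. Then $|W_\zeta(q,x)|^2=\Pr[Y\in q]$. These probabilities sum to at most $\gamma$ over $q$, so $F(W_\zeta)\le\gamma$ by Lemma 1(a).

On the line $\Re\zeta=1$, we factor each attribute separately. The value $x_i$ receives the vector $(1,(-1)^{x_i}\sqrt\rho)$. A free attribute receives $(1,0)$. The condition $x_i=a_i$ receives $\frac c2(1,(-1)^{a_i}z/\sqrt\rho)$, whose squared norm is $2^{-1-\theta}(1+\rho^{-\theta})=1$. Tensor products of these vectors give $F(W_\zeta)\le(1+\rho)^m$.

Hadamard's three-lines theorem, applied in the norm $\sqrt F$, yields $F(W_\theta)\le\gamma^{1-\theta}(1+\rho)^{\theta m}$. ∎

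*Proof of the lower bound.* Since $\mathcal B_m(\gamma)\ge1$ and $\Psi_m(\gamma)\le\gamma$, we may assume $\gamma\ge m+6$. Fix integers $0\le j\le k\le m$, and put
$$\lambda=\tbinom kj2^{-k},\qquad N=\tbinom mj,\qquad t=\lfloor\gamma/6\rfloor2^k.$$
Draw $t$ independent queries, each fixing a uniform set of $k$ attributes to uniform values. The number covering a given point is binomial with mean at most $\gamma/6$. By the Chernoff bound, it exceeds $\gamma$ with probability at most $2^{-\gamma}$. So $\gamma(Q)\le\gamma$ with probability at least $3/4$.

Let $\psi_q$ be the projection of $\mathbf 1_q/\sqrt{|q|}$ onto the $N$-dimensional span of the Fourier characters of degree $j$. In the orthonormal character basis, $\psi_q$ has $\binom kj$ nonzero entries, each equal to $\pm2^{-k/2}$. Hence $\|\psi_q\|^2=\lambda$. The random values make distinct entries uncorrelated, so by symmetry $\mathbb E\,\psi_q\psi_q^{\mathsf T}=(\lambda/N)I$.

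The Gram matrix $G$ of the vectors $\psi_q$ therefore has $\operatorname{tr}G=t\lambda$ and $\mathbb E\operatorname{tr}G^2\le t\lambda^2(1+t/N)$. By Markov's inequality, some outcome has both $\gamma(Q)\le\gamma$ and $\operatorname{tr}G^2\le2t\lambda^2(1+t/N)$.

Hölder's inequality gives $(\operatorname{tr}G^{1/2})^2\ge(\operatorname{tr}G)^3/\operatorname{tr}G^2$. Projection does not increase the trace norm, so $\|W\|_{\rm tr}\ge2^{(m-k)/2}\operatorname{tr}G^{1/2}$. By Lemma 1(e) with uniform weights,
$$F(Q)\ge\frac{\lambda t2^{-k}}{2(1+t/N)}\ge\frac\lambda{48}\min\{\gamma,N2^{-k}\}.\tag{6}$$

It remains to choose $j$ and $k$. Let $H$ now denote binary entropy. For $0\le\beta\le\alpha\le1$, define
$$\Phi(\alpha,\beta,\theta)=\alpha H(\beta/\alpha)-\alpha+(1-\theta)\frac{\log\gamma}m+\theta\big(H(\beta)-\alpha\big),$$
where the first term is zero at $\alpha=0$. Take $k=\lfloor\alpha m\rfloor$ and $j=\lfloor\beta m\rfloor$ in (6). The entropy estimates for binomial coefficients give
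$$\log\mathcal B_m(\gamma)\ge m\max_{\alpha,\beta}\min_\theta\Phi-O(\log(m+1)).$$
The function $\Phi$ is continuous, concave in $(\alpha,\beta)$, and affine in $\theta$. We may therefore exchange the maximum and the minimum.

Given $\theta$, choose $\beta=\rho_\theta/(1+\rho_\theta)\le1/2$ and $\alpha=\beta/(1-2^{-1-\theta})\le1$. Substitution gives
$$\alpha H(\beta/\alpha)-(1+\theta)\alpha=\theta\beta\log\rho_\theta,\qquad H(\beta)+\beta\log\rho_\theta=\log(1+\rho_\theta).$$
Thus $m\Phi=(1-\theta)\log\gamma+\theta m\log(1+\rho_\theta)\ge\log\Psi_m(\gamma)$. ∎

The polynomial loss in Theorem 2 is too large to show that parallel composition is ever nearly optimal. Random marginal tables remove it below the threshold.

**Theorem 3 (Threshold).** *Write $\gamma=(5/4)^m2^{u\sqrt m}$. Uniformly over integers $m,\gamma\ge1$, the ratio $\mathcal B_m(\gamma)/\gamma$ tends to $1$ as $u\to-\infty$, and to $0$ as $u\to+\infty$.*

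*Proof.* By smoothness, $\log(1+\rho_\theta)\le\log(5/4)+c_1\theta$ on $[0,1]$ for an absolute constant $c_1$. Taking $\theta=1/\sqrt m$ in Theorem 2 gives $\mathcal B_m(\gamma)/\gamma\le2^{c_1-u}$. This proves the second limit.

For the first, let $k=\lfloor2m/5\rfloor$ and draw independent uniform $k$-subsets $S_1,\dots,S_\gamma$ of $[m]$. For each $S_i$, include all $2^k$ cells of the marginal table on $S_i$. Every point is covered exactly $\gamma$ times.

Let $n_T$ count the sets $S_i$ that contain $T$. The Fourier character indexed by $T$ is an eigenvector of $W^{\mathsf T}W$ with eigenvalue $2^{m-k}n_T$. By Lemma 1(e) with uniform weights,
$$\sqrt{F(Q)}\ge2^{-k}\gamma^{-1/2}\sum_T\sqrt{n_T}.$$
If $|T|=j\le k$, then $n_T$ is binomial with mean $\nu_j=\gamma\binom kj/\binom mj$ and second moment at most $\nu_j+\nu_j^2$. Hölder's inequality gives $\mathbb E\sqrt{n_T}\ge\nu_j/\sqrt{1+\nu_j}$. Hence, for $J\sim\mathrm{Bin}(k,1/2)$,
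$$\sqrt{\mathcal B_m(\gamma)/\gamma}\ge\mathbb E\,(1+\nu_J)^{-1/2}.\tag{7}$$

Let $u\le-8$. By Chebyshev's inequality, $J\ge m/5-|u|\sqrt m/8$ with probability $1-O(u^{-2})$. Concavity gives $H(v)\ge H(1/5)-4(1/5-v)$ for $0\le v\le1/5$, and $H$ is increasing up to $2/5$. So on this event $mH(J/m)\ge mH(1/5)-|u|\sqrt m/2$.

Now use $\binom kJ\le2^{2m/5}$, $\binom mJ\ge2^{mH(J/m)}/(m+1)$, and $H(1/5)-2/5=\log(5/4)$. They give
$$\nu_J\le(m+1)2^{-|u|\sqrt m/2},$$
which tends to zero uniformly in $m$. The right side of (7) therefore tends to $1$. Finally, $\mathcal B_m(\gamma)\le\gamma$. ∎

## 6 Related Work

Smith et al. [2] introduced maximum overlap for $f$-differential privacy and studied how to compute or safely overestimate it. Our results compare the error obtained from the exact overlap with the best possible error. Factorization mechanisms go back to the matrix mechanism [11]. Their near-optimality is established in [7], and in [8] for unbiased mechanisms. Our proof of Proposition 1 combines the variance bound used in [8] with averaging over data sets, as in [12]. The properties of the factorization norm in Lemma 1 are standard or elementary; see [4, 5].

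The work closest to Theorem 1 is that of Matoušek, Nikolov and Talwar [5] and of Ghazi, Kamath, Kumar, Manurangsi and Wu [3]. The former shows that anchored boxes in $[n]^m$ have $F=\Theta(\log^{2m}n)$, which settles the case $\gamma=t^{\Omega(1)}$. The latter shows that the complete binary tree of depth $h$ has $F=\Theta(h)$. Exact values for complete trees appear in [13].

Since $F$ is multiplicative under tensor products [4], our lower bound for $\gamma=O(\log^mt)$ is essentially known from these tree results. Lemma 2 combines the tree and prefix constructions. To our knowledge, the intermediate lower bound and the matching upper bound for arbitrary workloads are new.

Hierarchies of large arity, as in Lemma 3, are a standard tool for boxes; see, for example, [14]. The telescoping in Lemma 6 is in the spirit of correlation rounding [15], where conditioning makes variables nearly independent. Here it runs along lines in the lattice of scales.

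Optimal factorizations for unions of complete marginal tables were found by Xiao, He, Zhang and Kifer [16], and in Fourier form by Lebeda, Nikolov and Tang [17]. The eigenvalue computation in Theorem 3 is an instance of theirs. Theorem 2 covers arbitrary sets of cells, whose overlap may be far smaller than the number of tables they come from. The constant $5/4$ also arises, through a similar count of half-size subsets, in the bound of Erdős, Frankl and Füredi for cover-free families [18].

Tomon [19] relates $F$ to small pairwise overlaps. If any two queries share at most one point, then $F$ is within a constant of the degeneracy of the incidence graph. Our theorems place no restriction on the sizes of intersections.

## 7 Limitations

- The upper bounds require the workload in advance and use correlated noise. They do not cover queries chosen adaptively.
- The lower bounds use data sets of unbounded size. Data-dependent mechanisms may do better on small data sets.
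- Theorem 1 concerns the worst query, and its constants depend on $m$. The error averaged over queries can be smaller.
- Proposition 1 leaves a factor $(e^{\mu^2}-1)/\mu^2$ between factorization mechanisms and arbitrary ones. We do not determine the corresponding rates under pure differential privacy.

## 8 Conclusion and Future Work

In the setting of Section 2 with $\mu\le1$, calibrating independent Gaussian noise to the maximum overlap is worst-case optimal, up to a constant, below a threshold on the overlap. The threshold has order $\log^mt$ for range queries on a fixed number of attributes. It is $(5/4)^m2^{\pm O(\sqrt m)}$ for predicate queries on binary attributes. Well above it, every workload in the class admits a mechanism with much smaller error.

The main case left open is that of arbitrary predicates on many non-binary attributes. The upper bound in Theorem 2 uses one random perturbation of a point for all queries at once. On larger attributes, predicates of different sizes call for different perturbations, and we do not know the exact threshold.

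## A Proofs

**Proof of Proposition 1.** Given a factorization, release $\sum_xD_xv_x$ with independent Gaussian noise of variance $\max_x\|v_x\|^2/\mu^2$ in each coordinate. This is $\mu$-GDP. Answering $q$ by the inner product with $u_q$ proves the upper bound.

For the lower bound, let a $\mu$-GDP mechanism have error at most $E<\infty$. Let $a(D)$ and $\Sigma(D)$ be the mean and covariance of its output, and let $w_x$ be column $x$ of $W$. By post-processing, the $\chi^2$-divergence between outputs on neighbors is at most $K=e^{\mu^2}-1$. Cauchy–Schwarz then gives, for every vector $y$,
$$\langle y,\,a(D+e_x)-a(D)\rangle^2\le K\,y^{\mathsf T}\Sigma(D)y.$$

Average over $D\in\{0,\dots,n-1\}^{\mathbb D}$. Each coordinate of the bias $a(D)-WD$ is at most $\sqrt E$ in absolute value. By telescoping, the average of $a(D+e_x)-a(D)$ tends to $w_x$ as $n\to\infty$. Along a subsequence, the averaged covariances converge to a positive semidefinite matrix $\Sigma$ with diagonal at most $E$.

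Jensen's inequality gives $w_xw_x^{\mathsf T}\preceq K\Sigma$ for every $x$. Hence $w_x=\Sigma^{1/2}v_x$ for some $v_x$ with $\|v_x\|^2\le K$. The rows of $\Sigma^{1/2}$ have squared norm at most $E$, so $F(Q)\le KE$. ∎

**Proof of Lemma 1.**

(a) Let the $u_q$ be the standard basis vectors and the $v_x$ the columns. For the last claim, take any factorization and set $v_x=0$ outside $S$.

(b) Concatenate the $n$ factorizations. Divide the query vectors by $\sqrt n$, and multiply the point vectors by $\sqrt n$.

(c) Factor the groups in orthogonal spaces. The squared norms of the point vectors add, and a group contributes zero at any point it does not cover.

(d) Index coordinates by the family. Let $u_q$ be $R^{-1/2}$ times the indicator of the members making up $q$. Let $v_x$ be $R^{1/2}$ times the indicator of the members containing $x$.

(e) A factorization writes the weighted matrix as a product of two matrices, with squared Frobenius norms at most $1$ and $\max_x\|v_x\|^2$. The trace norm of a product is at most the product of the Frobenius norms.

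(f) Two factorizations can be concatenated with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$ on both kinds of vector. So the achievable cost vectors $(\|v_x\|^2)_x$ form a convex set, and the minimax theorem applies.

(g) Take near-optimal factorizations $(u',v')$ for $F_\pi$ and $(u'',v'')$ for $F$. Put $u_q=(u'_q,u''_q)/\sqrt2$, and let $v_x$ be the shorter of $\sqrt2(v'_x,0)$ and $\sqrt2(0,v''_x)$. Up to an arbitrarily small slack, $\|v_x\|^2$ lies in $[0,2F(W)]$ and has $\pi$-mean at most $2F_\pi(W)$. Its $p$-mean is therefore larger by at most $2\tau F(W)$. ∎

**Proof of Lemma 4.** Put $\eta=1/(2m)$. On one attribute, consider the intervals in which a set $E$ has relative mass more than $\eta$. A minimal subfamily with the same union covers each value at most twice. So the union has mass at most $2/\eta$ times that of $E$.

Let $S_0=S$. Obtain $S_j$ by replacing $S_{j-1}$ with this union on every line parallel to attribute $j$. Since $\pi$ is a product, $\pi(S_m)\le(4m)^m\pi(S)$.

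Now let $q=I_1\times\dots\times I_m$ satisfy $\pi(q\cap S)>\pi(q)/2$. Let $E_j$ be the set of $y\in I_{j+1}\times\dots\times I_m$ with $I_1\times\dots\times I_j\times\{y\}\subseteq S_j$. If the fiber of $E_{j-1}$ over $y$ has relative mass more than $\eta$ in $I_j$, then $y\in E_j$. So the relative mass of $E_j$ is at least that of $E_{j-1}$ minus $\eta$.

The relative mass of $E_0$ exceeds $1/2=m\eta$. Hence $E_m$ is nonempty, which means that $q\subseteq S_m$. ∎
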